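# Can hidden units replace high-order attractive interactions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Can hidden units replace high-order interactions in a Boltzmann machine? Can they still do so when every interaction must be attractive? The first question has a classical answer: pairwise interactions suffice for universal approximation. We answer the second in the negative. Attractive machines generate only totally positive (MTP₂) distributions. For every $n\ge4$, we give an explicit MTP₂ distribution on $n$ bits at total variation distance $\Omega(n^{-2})$ from every attractive machine whose interactions involve at most $n-1$ units each. Its log-probability is a single ReLU plus biases. The bound holds for any number of hidden units, any wiring, and any ordered hidden alphabets. This settles a question left open by Bulatov, Dyer, Goldberg, Jerrum and McQuillan: the arity hierarchy of log-supermodular functions is strict at every step from three onward. Previously, only the step from three to four was known to be strict. We also obtain MTP₂ distributions on $N$ bits at distance $1-o(1)$ from all attractive machines of order $o(N^{1/5})$.

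## 1 Introduction

Does a generative network need interactions among many units at once? If couplings may have either sign, it does not. A Boltzmann machine with pairwise couplings and enough hidden units approximates every distribution on $\{0,1\}^n$ [1, 2]. The many-body terms of a higher-order machine [3] can therefore be traded for hidden units.

Many guarantees, however, require the interactions to be attractive. Ferromagnetic restricted Boltzmann machines of bounded degree can be learned efficiently [4]. For attractive binary models of any order, the Bethe approximation is a lower bound on the partition function [5]. Attraction also restricts the visible distribution, which must be multivariate totally positive of order two, or MTP₂ [6, 7]. This restriction is often a deliberate modeling choice. The natural question is whether an attractive architecture can reach *all* MTP₂ distributions. Pairwise machines cannot [8, 9], but that result leaves open whether interactions of order four, or of some other fixed order, would be enough.

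In this paper we show that no fixed order is enough. On $n\ge4$ visible bits, even order $n-1$ fails, however many hidden units are used (Section 3). This is optimal, since order $n$ suffices without hidden units. The proof rests on the fact that hidden units respond to visible bits in an order-preserving way. We construct a potential whose minimum is attained by a machine in which each hidden unit depends on one visible bit, and we show that such a machine cannot fit the target. We then amplify the error to $1-o(1)$ (Section 4). Finally, we extend the results to real-valued hidden units and to machines with some inhibitory couplings (Section 5).

## 2 Related works

### 2.1 Log-supermodular clones

Bulatov, Dyer, Goldberg, Jerrum and McQuillan [9] studied the class $\mathrm{LSM}_k$ generated from log-supermodular functions of at most $k$ bits by products, marginalization and limits. They showed
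$$\mathrm{LSM}_2=\mathrm{LSM}_3\subsetneq\mathrm{LSM}_4$$
and left open whether the chain grows further. The separation, due to McQuillan [8], uses a Fourier positivity property of pairwise models. For $n=4$, our target is their example up to a bias. Their invariant is already violated by one factor of order four, so it cannot separate higher levels. To our knowledge, no higher separation was known.

### 2.2 Total positivity

The correlation inequalities we use are classical [6, 10]. Fallat et al. [7] studied the constraints that conditional independence places on MTP₂ distributions. One of these, singleton transitivity, expresses the principle that a variable cannot be associated with two mutually independent ones. We need a stable form of this principle, with constants independent of the number of hidden units.

### 2.3 Graph cuts

Živný, Cohen and Jeavons [11] showed that some submodular energies of four variables cannot be written with pairwise submodular terms and auxiliary variables. There the auxiliary variables are optimized, whereas here they are summed out. Our obstruction is specific to summation: under maximization, one auxiliary bit represents our target.

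## 3 BM⁺s of order $n-1$ are not universal approximators of MTP₂ distributions

We first define attractive machines, abbreviated BM⁺. We then record that their hidden responses are order-preserving (Lemma 3.1) and use this to prove the main result (Theorem 3.2). Proofs of the lemmas are in the Appendix.

Logarithms are natural, and $\mathrm{TV}(P,Q)=\frac12\sum_x|P(x)-Q(x)|$. We identify $x\in\{0,1\}^n$ with the set $\{i:x_i=1\}$.

### 3.1 BM⁺

**Definition 3.1 (log-supermodular).** A non-negative function $\phi$ on a product of totally ordered sets is *log-supermodular* if
$$\phi(y)\,\phi(y')\le\phi(y\vee y')\,\phi(y\wedge y')\qquad\text{for all }y,y',$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. A distribution is MTP₂ if its probability mass function is log-supermodular.

**Definition 3.2 ($\mathrm{BM}^+_k$).** An *attractive machine of order $k$* has visible bits $x\in\{0,1\}^n$ and finitely many hidden units $h_j\in\{0,\dots,q_j\}$. Its weight is a finite product
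$$W(x,h)=\prod_a\phi_a(x,h),$$
where each factor $\phi_a$ is log-supermodular and depends on at most $k$ units, visible or hidden. Unless $W\equiv0$, the machine generates the distribution $Q(x)\propto\sum_hW(x,h)$.

**Remark (scope).** Factors may vanish, and every non-negative function of one unit is an allowed factor. Ordinary Boltzmann machines with non-negative couplings and arbitrary biases are $\mathrm{BM}^+_2$s. This includes restricted and deep machines of any size.

### 3.2 BM⁺s have order-preserving responses

A *threshold* is a function $u(h)=\mathbf 1[h_j\ge s]$ of one hidden unit. Where $F(x)=\sum_hW(x,h)$ is positive, the *response* of $u$ is
$$p(x)=\frac1{F(x)}\sum_hu(h)\,W(x,h).$$

**Lemma 3.1 (order preservation; see [6, 10]).** For every BM⁺, the marginal $F$ is log-supermodular. Every response satisfies $p(x)\le p(y)$ whenever $x\subseteq y$ and $F(x),F(y)>0$.

### 3.3 BM⁺s of order $n-1$ cannot approximate a ReLU

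**Definition 3.3 (ReLU distribution).** For $n\ge4$, let
$$P_n(x)\ \propto\ 2^{\max(|x|-2,\,0)}\;n^{-(x_4+\dots+x_n)}.$$

A convex function of $|x|$ is supermodular, so $P_n$ is MTP₂. The biases serve only to give enough probability to the configurations we test.

**Theorem 3.2 (order $n$ is necessary).** Let $n\ge4$ and $\delta_n=10^{-10}n^{-2}$. Every distribution $Q$ on $\{0,1\}^n$ generated by a $\mathrm{BM}^+_{n-1}$ satisfies
$$\mathrm{TV}(Q,P_n)\ge\delta_n .$$

The target has many exact conditional independences, and a hidden unit that responds to two visible bits tends to violate one of them. The difficulty is that a machine may contain arbitrarily many hidden units, each with an arbitrarily weak response. We therefore study a machine that minimizes a suitable potential, from which hidden units can be removed with no error at all.

**Definition 3.4 (test set and squares).** For $4\le r\le n$, put $T_r=\{1,2,3,r\}$. The *test set* $X$ consists of all sets of size at most two and all subsets of the sets $T_r$.

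A *square* $\sigma=(i,j\mid K)$ consists of an unordered pair $\{i,j\}$ and a set $K$ disjoint from it. Its four corners appear in the second difference
$$d_\sigma g=g(K\cup\{i,j\})-g(K\cup\{i\})-g(K\cup\{j\})+g(K).$$
We use the following squares, all with corners in $X$.

- The *lower squares* $(i,j\mid\emptyset)$ have weight $\omega_\sigma=2200\,v_{ij}$. Here $v_{ij}=n$ if $\min(i,j)\le3$, and $v_{ij}=1$ otherwise.
- The *upper squares* $(i,j\mid T_r\setminus\{i,j\})$, for $\{i,j\}\subset T_r$, have weight $\omega_\sigma=1$. There are six for each $r$.
- The *kink* is $\kappa=(1,2\mid\{3\})$.

Lower and upper squares are called *flat*. The target satisfies $d_\sigma\log P_n=0$ on every flat square, and $d_\kappa\log P_n=\log2$.

**Definition 3.5 (potential).** Let $\psi(t)=(1-e^{-400t})/400$. For $f:X\to\mathbb R$, set
$$\Psi(f)=\sum_{\sigma\text{ flat}}\omega_\sigma\,\psi(d_\sigma f)+\frac1{36}\,(d_\kappa f-\log2)^2 .$$
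Call $f$ *admissible* if $d_\sigma f\ge0$ on every flat square and $\Psi(f)\le1/800$.

Adding an affine function of $x$ to $f$ does not change $\Psi(f)$.

**Lemma 3.3 (close distributions have small potential).** If $\mathrm{TV}(Q,P_n)\le\delta_n$, then $Q>0$ on $X$ and $\Psi(\log Q)\le1/800$.

**Lemma 3.4 (admissible functions).** If $f$ is admissible, then $\frac12\le\psi'(d_\sigma f)\le1$ on every flat square, and
$$\sum_{\sigma\text{ flat}}d_\sigma f\le\frac1{400},\qquad |d_\kappa f-\log2|\le\frac14 .$$
The admissible functions that vanish on $\emptyset$ and on all singletons form a bounded set.

For fixed $f$, denote the first two derivatives of the potential by
$$L(g)=\frac{d}{dt}\Psi(f+tg)\Big|_{t=0},\qquad H(g)=\frac{d^2}{dt^2}\Psi(f+tg)\Big|_{t=0}.$$
The functional $L$ is linear. Both $L$ and $H$ are unchanged when an affine function is added to $g$.

**Lemma 3.5 (second variation).** Let $f$ be admissible, and let $z:X\to\mathbb R$ satisfy:

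1. $z(\emptyset)=0$;
2. the numbers $a_i=z(\{i\})$ are non-negative, and their maximum is attained at least twice;
3. $z(\{i,j\})\ge\max(a_i,a_j)$ for all $i\ne j$.

If $L(z^2)\le H(z)$, then $z=0$ on $X$.

**Proof of Theorem 3.2.** Suppose some $\mathrm{BM}^+_{n-1}$ is within $\delta_n$ of $P_n$. Fix its hidden state space $\Omega$. Take the weights of all $\mathrm{BM}^+_{n-1}$s with this hidden state space and restrict them to $X\times\Omega$. Let $\mathcal W\subset\mathbb R^{X\times\Omega}$ be the closure of this set.

For $w\in\mathcal W$, put $F_w(x)=\sum_hw(x,h)$. Let $\mathcal W_+$ consist of those $w$ with $F_w>0$ on $X$, and for these write $f_w=\log F_w$. Two properties pass to the closure.

- **(a)** $\mathcal W$ is closed under multiplication by a non-negative function of one unit. It is also closed under multiplication by $e^{Jx_iu}$ for a threshold $u$ and $J\ge0$, since this is a log-supermodular factor of order two.
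- **(b)** If $w\in\mathcal W_+$, then $d_\sigma f_w\ge0$ on every flat square, and every response of $w$ is order-preserving on $X$. This follows from Lemma 3.1.

*Step 1: the potential has a minimizer.* By Lemma 3.3 and (b), some $f_w$ is admissible. Choose a minimizing sequence for $\Psi(f_w)$ over $\mathcal W_+$ along which $f_w$ is admissible. By (a), we may add affine functions so that each $f_w$ vanishes on $\emptyset$ and on the singletons.

Lemma 3.4 then bounds $F_w$ above and away from zero. Since $0\le w\le F_w$, a subsequence converges in $\mathcal W_+$, and its limit is a minimizer. Among all minimizers, choose $w$ with the smallest support. The function $f=f_w$ is admissible.

*Step 2: every response depends on at most one bit.* Fix a threshold $u$ with response $p$. Multiplying $w$ by $e^{\theta u}$, for $\theta\in\mathbb R$, changes $f$ to
$$f+\log(1-p+pe^\theta)=f+\theta p+\tfrac12\theta^2(p-p^2)+O(\theta^3).$$
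Multiplying $w$ by $e^{Jx_iu}$, for $J\ge0$, changes $f$ to $f+Jx_ip+O(J^2)$. Both operations stay in $\mathcal W_+$. Minimality therefore gives
$$L(p)=0,\qquad L(p^2)\le H(p),\qquad L(x_ip)\ge0\quad\text{for all }i.\tag{1}$$

By (b), the increments $b_j=p(\{j\})-p(\emptyset)$ are non-negative. Let $b_i$ be a largest one, and set
$$s=b_i-\max_{j\ne i}b_j\ge0,\qquad q=p(\emptyset)+sx_i,\qquad z=p-q .$$
The function $z$ satisfies conditions 1 and 2 of Lemma 3.5. To check condition 3, put $a_j=z(\{j\})$. Lowering the largest increment to the second largest changes no pairwise minimum. Since $q$ is affine and $p$ is order-preserving,
$$d_{(j,l\mid\emptyset)}z=d_{(j,l\mid\emptyset)}p\ge-\min(b_j,b_l)=-\min(a_j,a_l).$$
This is condition 3.

The function $q^2$ is also affine, because $x_i^2=x_i$. Using (1),
$$L(z^2)=L(p^2)-2p(\emptyset)L(p)-2sL(x_ip)\le L(p^2)\le H(p)=H(z).$$
Lemma 3.5 gives $z=0$. Thus $p=p(\emptyset)+sx_i$ on $X$.

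*Step 3: every hidden unit is a function of one bit.* There are three cases for the threshold $u$.

- If $p(\emptyset)>0$, then $uw\in\mathcal W_+$ and $f_{uw}=f+\log p$. The function $\log p$ depends on one bit, so it is affine. Hence $uw$ is also a minimizer, and minimality of the support forces $u=1$ on the support of $w$.
- If $\max_X p<1$, the same argument with $(1-u)w$ forces $u=0$ on the support.
- Otherwise $p=x_i$, so $u=x_i$ on the support.

The thresholds of one hidden unit are pointwise ordered. Distinct bits $x_i,x_l$ are not pointwise ordered on $X$, which contains both $\{i\}$ and $\{l\}$. Hence all non-constant thresholds of one hidden unit equal the same bit.

Each $h_j$ is the sum of its thresholds at levels $1,\dots,q_j$. The support of $w$ is therefore $\{(x,h(x)):x\in X\}$, where every $h_j(x)$ is a non-decreasing function of a single visible bit.

*Step 4: such a machine cannot produce the kink.* Choose machine weights $W_\nu$ whose restrictions converge to $w$. For $x\in X$,
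$$W_\nu(x,h(x))\longrightarrow w(x,h(x))=F_w(x)>0 .$$
Take $\nu$ large and let $\phi$ be a factor of $W_\nu$. Then $g(x)=\log\phi(x,h(x))$ is finite on $X$.

The map $x\mapsto(x,h(x))$ extends to the whole cube and preserves $\vee$ and $\wedge$. Hence $d_\sigma g\ge0$ on every flat square. The factor reads at most $n-1$ units, each determined by one bit, so $g$ does not depend on some bit $x_r$.

- If $r\in\{1,2\}$, then $d_\kappa g=0$.
- If $r=3$, then $d_\kappa g=d_{(1,2\mid\emptyset)}g$, and this square is lower.
- If $r\ge4$, then $d_\kappa g=d_{(1,2\mid\{3,r\})}g$, and this square is upper.

In every case $d_\kappa g\le\sum_{\sigma\text{ flat}}d_\sigma g$. Sum over the factors and let $\nu\to\infty$. With Lemma 3.4, this gives
$$\log2-\frac14\ \le\ d_\kappa f\ \le\ \sum_{\sigma\text{ flat}}d_\sigma f\ \le\ \frac1{400},$$
a contradiction. ∎

### 3.4 Implication for log-supermodular clones

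For $k\ge2$, the class $\mathrm{LSM}_k$ of [9] consists of the pointwise limits of unnormalized marginals of $\mathrm{BM}^+_k$s with binary hidden units.

**Corollary 3.6 (strict hierarchy).** For every $k\ge3$, $\mathrm{LSM}_k\subsetneq\mathrm{LSM}_{k+1}$. In particular, no finite set of log-supermodular functions generates all of them.

**Proof.** Let $n=k+1$. The function $2^{\max(|x|-2,0)}$ on $n$ bits belongs to $\mathrm{LSM}_{k+1}$. If it belonged to $\mathrm{LSM}_k$, adding biases and normalizing would give $\mathrm{BM}^+_{n-1}$ distributions converging to $P_n$. This contradicts Theorem 3.2. The last claim follows because a finite set of functions has bounded arity. ∎

The least order at which attractive machines approximate all MTP₂ distributions on $n$ bits is now determined. It is $2$ for $n=2,3$ by [9], and it is $n$ for every $n\ge4$.

## 4 Geometry of BM⁺ in high dimension

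The gap in Theorem 3.2 is small, but it grows when the target is repeated. Let $P_n^{\otimes m}$ be the product of $m$ copies of $P_n$. It is an MTP₂ distribution on $N=nm$ bits, generated at order $n$ without hidden units. The approximating machine may share hidden units among all copies.

1. Corollary 4.1 shows that the product is almost disjoint from every $\mathrm{BM}^+_{n-1}$ distribution when $m$ is large.
2. Corollary 4.2 shows that this remains true for mixtures, unless they have exponentially many components.

Write $A(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. We use the standard inequalities $1-A\le\mathrm{TV}\le\sqrt{1-A^2}$.

**Corollary 4.1 (almost disjoint distributions).** Every $Q$ on $N=nm$ bits generated by a $\mathrm{BM}^+_{n-1}$ satisfies $A(Q,P_n^{\otimes m})\le e^{-m\delta_n^2/2}$. Consequently, for an absolute constant $c>0$,
$$\mathrm{TV}(Q,P_n^{\otimes m})\ge1-e^{-cN/n^5}.$$
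The distance tends to $1$ whenever $n=o(N^{1/5})$.

**Corollary 4.2 (mixtures).** If $Q$ is a mixture of $M$ such distributions, then
$$\mathrm{TV}(Q,P_n^{\otimes m})\ge1-\sqrt M\,e^{-m\delta_n^2/2}.$$

## 5 Extension to other Boltzmann machines

### 5.1 Real-valued hidden units

Suppose that hidden units range over closed intervals of $\mathbb R$, that the factors are continuous and log-supermodular, and that the total integral is finite and positive. This covers Gaussian hidden units with non-negative couplings.

Truncate the hidden variables to a compact box, then replace each integral by a Riemann sum on a product grid. Restriction to a grid preserves log-supermodularity and does not raise the order of a factor. The visible distribution is thus a limit of distributions from Definition 3.2, and all the bounds above hold for it.

### 5.2 Inhibitory couplings

An *inhibitory coupling* is a factor $e^{-Jyy'}$, with $J>0$, between two binary units $y,y'$.

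**Corollary 5.1 (amount of inhibition).** Fix $n\ge4$ and let $N=nm\to\infty$. A $\mathrm{BM}^+_{n-1}$ needs $\Omega(N)$ additional inhibitory couplings to come within total variation $1/2$ of $P_n^{\otimes m}$. Pairwise machines with $N$ inhibitory couplings approximate it arbitrarily well.

**Proof.** Suppose there are $s$ inhibitory couplings. Choose one endpoint of each, and condition on the values of the chosen units. Every inhibitory factor becomes a function of at most one unit. The visible distribution is therefore a mixture of at most $2^s$ $\mathrm{BM}^+_{n-1}$ distributions. Corollary 4.2 gives $s\ge m\delta_n^2/\log2-2$.

For the upper bound, we use the standard construction with one hidden unit per configuration [1, 2]. Up to biases and normalization, $P_n$ is the function $G$ that equals $4$ on $\emptyset$, $2$ on singletons, and $1$ elsewhere. For each set $y$ of size at most one, add a hidden bit $h_y$ with weight
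$$\big[(G(y)-1)\,e^{-J|x\triangle y|}\big]^{1-h_y}.$$
Summing over $h_y$ gives $1+(G(y)-1)e^{-J|x\triangle y|}$. The product of these terms tends to $G(x)$ as $J\to\infty$. The coupling between $h_y$ and $x_i$ is $-J$ if $i\in y$ and $+J$ otherwise. Each copy of $P_n$ thus uses $n$ inhibitory couplings. ∎

## 6 Conclusion and Discussion

With couplings of both signs, hidden units reduce the interaction order needed for universality to two. With attractive interactions only, they do not reduce it at all once there are four visible bits, even when the targets are restricted to MTP₂ distributions (Theorem 3.2). The log-supermodular hierarchy is therefore strict at every step from three onward (Corollary 3.6). An attractive architecture of bounded order imposes more than total positivity, and the resulting approximation error can approach $1$ (Corollary 4.1).

The threshold $n$ on the order is exact, but we do not claim that the quantitative bounds are. We have not optimized the constants, and we do not know whether a constant total variation gap persists at order proportional to the number of visible bits. Our argument also does not address auxiliary variables that are maximized. Indeed, $\max_{h\in\{0,1\}}2^{h(|x|-2)}$ is our target up to biases, so a separation in that setting needs a different example.

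## A Appendix - Proofs

### Proof of Lemma 3.1

We use the four functions theorem [10]. If non-negative functions on a finite distributive lattice satisfy $g_1(h)g_2(h')\le g_3(h\vee h')g_4(h\wedge h')$ for all $h,h'$, then
$$\Big(\sum g_1\Big)\Big(\sum g_2\Big)\le\Big(\sum g_3\Big)\Big(\sum g_4\Big).$$

The weight $W$ is log-supermodular, being a product of log-supermodular factors. Applying the theorem to $W(x,\cdot)$, $W(y,\cdot)$, $W(x\vee y,\cdot)$ and $W(x\wedge y,\cdot)$ shows that $F$ is log-supermodular.

For $x\subseteq y$, apply it to
$$g_1=uW(x,\cdot),\quad g_2=(1-u)W(y,\cdot),\quad g_3=uW(y,\cdot),\quad g_4=(1-u)W(x,\cdot).$$
The hypothesis holds because $u$ is non-decreasing. Dividing by $F(x)F(y)$ gives $p(x)(1-p(y))\le p(y)(1-p(x))$, which is $p(x)\le p(y)$. ∎

### Proof of Lemma 3.3

Write $\tau(x)=x_4+\dots+x_n$, so that $\tau\le2$ on $X$. We have
$$\max(|x|-2,0)\le\max(x_1+x_2+x_3-2,0)+\tau(x).$$
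The normalizing constant of $P_n$ is therefore at most $9(1+2/n)^{n-3}\le9e^2<67$, and $P_n(x)\ge n^{-\tau(x)}/67$.

On $X$, it follows that $|Q/P_n-1|\le67n^2\delta_n<\frac12$. Hence $Q>0$ there, and
$$\varepsilon(x):=\Big|\log\frac{Q(x)}{P_n(x)}\Big|\le134\,n^{\tau(x)}\,|Q(x)-P_n(x)|.$$

The flat squares with corner $x$ have total weight at most $8800\,n^{2-\tau(x)}$:

- if $\tau(x)=0$, the total is at most $2200(3n^2+n^2/2)+6n$;
- if $\tau(x)=1$, it is at most $2200(3n+n-4)+6$;
- if $\tau(x)=2$, it is $2200$.

Since $\psi(t)\le|t|$ and $d_\sigma\log P_n=0$ on flat squares,
$$\sum_{\sigma\text{ flat}}\omega_\sigma\psi(d_\sigma\log Q)\le\sum_{x\in X}8800\,n^{2-\tau(x)}\varepsilon(x)\le8800\cdot134\cdot2n^2\delta_n<3\cdot10^{-4}.$$
The corners of $\kappa$ have $\tau=0$, so $|d_\kappa\log Q-\log2|\le268\,\delta_n<10^{-6}$. Together these bounds give $\Psi(\log Q)<1/800$. ∎

### An estimate on $T_r$

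The next two proofs use the following estimate. For $g:X\to\mathbb R$, let $\alpha_r$ be the maximum of $|g|$ on the two-element subsets of $T_r$. Let $\gamma_r$ be the maximum of $|d_\sigma g|$ on the upper squares of $T_r$. Then
$$\Big|g(T_r\setminus\{i\})-\tfrac12g(T_r)\Big|\le\tfrac32(\alpha_r+\gamma_r)\qquad(i\in T_r).\tag{2}$$

To see this, let $y_i=g(T_r\setminus\{i\})-\frac12g(T_r)$. For the upper square $\sigma=(i,j\mid T_r\setminus\{i,j\})$,
$$y_i+y_j=g(T_r\setminus\{i,j\})-d_\sigma g,$$
so $|y_i+y_j|\le\alpha_r+\gamma_r$. Now use $2y_i=(y_i+y_j)+(y_i+y_l)-(y_j+y_l)$ for distinct $i,j,l\in T_r$.

### Proof of Lemma 3.4

All terms of $\Psi(f)$ are non-negative, and all weights are at least one. Thus $\psi(d_\sigma f)\le1/800$ on every flat square. Since $\psi'=1-400\psi$, we get $\psi'(d_\sigma f)\in[\frac12,1]$.

By concavity, $\psi(d_\sigma f)\ge\frac12d_\sigma f$. Hence $\sum_{\sigma\text{ flat}}d_\sigma f\le2\Psi(f)\le1/400$. Also, $|d_\kappa f-\log2|\le6/\sqrt{800}<\frac14$.

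Suppose now that $f$ vanishes on $\emptyset$ and on the singletons. The lower squares bound $f$ on pairs, and the kink then bounds $f(\{1,2,3\})$. Applying (2) with $i=r$ bounds $f(T_r)$. Applying it with the other $i\in T_r$ bounds the remaining triples. ∎

### Proof of Lemma 3.5

Put $c_\sigma=\psi'(d_\sigma f)\in[\frac12,1]$ and $t=d_\kappa f-\log2$, so that $|t|\le1$. Since $\psi''=-400\psi'$,
$$L(z^2)-H(z)=\sum_{\sigma\text{ flat}}\omega_\sigma c_\sigma\Big[d_\sigma(z^2)+400(d_\sigma z)^2\Big]+\frac{t\,d_\kappa(z^2)-(d_\kappa z)^2}{18}.\tag{3}$$
We bound the three kinds of terms from below.

*Lower squares.* Let $\Delta_{ij}=z(\{i,j\})-a_i-a_j$, and set
$$S=\sum_{i<j}v_{ij}\Big[\min(a_i,a_j)^2+\Delta_{ij}^2\Big].$$
Fix a lower square $\sigma=(i,j\mid\emptyset)$. Write $a=\max(a_i,a_j)$, $b=\min(a_i,a_j)$ and $\Delta=\Delta_{ij}$. Condition 3 says that $b+\Delta\ge0$. Therefore
$$d_\sigma(z^2)=2a(b+\Delta)+2b\Delta+\Delta^2\ \ge\ 2b^2+4b\Delta+\Delta^2\ =\ b^2+(b+2\Delta)^2-3\Delta^2 .$$
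The bracket in (3) is thus at least $b^2+\Delta^2$. The lower squares contribute at least $1100\,S$ in total.

*Upper squares.* Define $\alpha_r$ and $\gamma_r$ as in (2), with $g=z$. Put $\beta_r=\alpha_r+\gamma_r$ and $E_r=|z(T_r)|$. By (2), $|z|\le(E_r+3\beta_r)/2$ on every triple in $T_r$. For each upper square $\sigma$ of $T_r$,
$$d_\sigma(z^2)\ \ge\ E_r^2-\tfrac12(E_r+3\beta_r)^2\ \ge\ \tfrac14E_r^2-\tfrac{27}2\beta_r^2,$$
where we used $3E_r\beta_r\le\frac14E_r^2+9\beta_r^2$. Since $c_\sigma\in[\frac12,1]$, the six upper squares of $T_r$ contribute at least
$$\tfrac34E_r^2-81\beta_r^2+200\gamma_r^2 .$$

*The kink.* Let $B$ be the maximum of $|z|$ on the corners of $\kappa$. These corners are subsets of $T_4$, and $0\le a_3\le z(\{1,3\})\le\alpha_4$. Hence $B\le(E_4+3\beta_4)/2$. We have $|d_\kappa(z^2)|\le2B^2$ and $(d_\kappa z)^2\le16B^2$, so the last term of (3) is at least
$$-B^2\ \ge\ -\tfrac12E_4^2-\tfrac92\beta_4^2 .$$

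*Summation.* Add the three bounds and use $\beta_r^2\le2\alpha_r^2+2\gamma_r^2$. This gives
$$L(z^2)-H(z)\ \ge\ 1100\,S+\sum_{r=4}^n\Big(\tfrac14E_r^2+29\gamma_r^2-171\alpha_r^2\Big).\tag{4}$$

By condition 2, each index $i$ has a partner $j\ne i$ with $a_j\ge a_i$, so that $a_i=\min(a_i,a_j)$. Each pair arises in this way for at most two indices, and $v_{ij}=n$ when $i\le3$. Therefore
$$n(a_1^2+a_2^2+a_3^2)+\sum_{r=4}^na_r^2\ \le\ 2\sum_{i<j}v_{ij}\min(a_i,a_j)^2 .\tag{5}$$

Next, $z(\{i,j\})^2\le3(a_i^2+a_j^2+\Delta_{ij}^2)$. Every pair contained in some $T_r$ has $v_{ij}=n$ and lies in at most $n$ of these sets. With (5), we obtain
$$\sum_{r=4}^n\alpha_r^2\ \le\ 3\Big(n(a_1^2+a_2^2+a_3^2)+\sum_{r=4}^na_r^2+\sum_{i<j}v_{ij}\Delta_{ij}^2\Big)\ \le\ 6S .$$
Substituting in (4),
$$L(z^2)-H(z)\ \ge\ 74\,S+\sum_{r=4}^n\Big(\tfrac14E_r^2+29\gamma_r^2\Big).$$

If the left side is at most zero, then $S=0$ and $E_r=\gamma_r=0$ for all $r$. By (5), all $a_i$ vanish. All $\Delta_{ij}$ vanish as well, so $z=0$ on sets of size at most two. Finally, $z(T_r)=0$, and (2) gives $z=0$ on the triples of each $T_r$. ∎

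### Proof of Corollary 4.1

Split the visible bits into blocks $x^1,\dots,x^m$ of size $n$. Fix values of $x^1,\dots,x^{j-1}$ that have positive probability under $Q$. Substitute them into the factors, and regard the later blocks as hidden. The result is a $\mathrm{BM}^+_{n-1}$ that generates the conditional law of $x^j$.

By Theorem 3.2 and the inequality $\mathrm{TV}\le\sqrt{1-A^2}$,
$$\sum_{x^j}\sqrt{Q(x^j\mid x^1,\dots,x^{j-1})\,P_n(x^j)}\le\sqrt{1-\delta_n^2}.$$
Summing out the blocks from last to first gives
$$A(Q,P_n^{\otimes m})\le(1-\delta_n^2)^{m/2}\le e^{-m\delta_n^2/2}.$$
The total variation bound follows from $\mathrm{TV}\ge1-A$ and $m\delta_n^2=10^{-20}N/n^5$. ∎

### Proof of Corollary 4.2

Write $Q=\sum_{l=1}^M\pi_lQ_l$. Subadditivity of the square root, Corollary 4.1 and the Cauchy–Schwarz inequality give
$$A(Q,P_n^{\otimes m})\le\sum_l\sqrt{\pi_l}\;A(Q_l,P_n^{\otimes m})\le\sqrt M\,e^{-m\delta_n^2/2}.$$
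The claim follows from $\mathrm{TV}\ge1-A$. ∎
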